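# The Average Price of Personalization in Federated Multi-armed Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In personalized federated multi-armed bandits (PF-MAB), each client maximizes a mixture, with weight $\alpha$, of her local reward and the global reward. Logarithmic regret is attainable whenever no client is tied between two arms. However, near ties must occur as $\alpha$ varies or as clients are added. We determine their average cost for Gaussian rewards. On a fixed instance $\mu$, the optimal regret averaged over $\alpha$ has leading term $\kappa\Psi(\mu)T^{1/3}$. Here $\kappa$ is a universal constant, and $\Psi$ is explicit and positive exactly when some client's best local arm is not the best global arm. A prior-free algorithm attains this value, no algorithm improves on it outside a null set of instances, and PF-UCB pays $\Omega(\sqrt{T\log T})$. For fixed $\alpha$ and $M\to\infty$ clients with independent uniform means on $K$ arms, the optimal Bayesian regret is $\Theta(MT^{1/3})$ when $M=O(T^{1/3})$. For $T^{1/3}\ll M\ll T/\log^4T$ it is asymptotic to $\frac{4\sqrt2K(K-1)}{3(2K+1)}(1-\alpha)\sqrt{MT}$, and one communication round suffices.

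## 1 Introduction

Personalized federated learning lets each client balance her own data against that of a population. Shi, Shen and Yang (2021) brought this idea to bandits through the PF-MAB model. Their PF-UCB algorithm has $O(\log T)$ regret for any degree of personalization $\alpha$, provided that each client has a unique optimal arm. Réda et al. (2022) and Shidani and Vakili (2024) later determined the optimal coefficient of $\log T$ up to a universal factor.

These results hold the gaps fixed while the horizon grows. Two ordinary features of PF-MAB make the gaps small.

- **Choosing $\alpha$.** Suppose a client's best local arm differs from the best global arm. As $\alpha$ moves from $0$ to $1$, she must pass through a tie, however well separated the local means are.
- **Adding clients.** In a large heterogeneous population, some clients are nearly indifferent whatever $\alpha$ is chosen. The MovieLens experiment of Shi et al. already has mixed gaps near $10^{-4}$ with ten clients.

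For a single player, a near tie is cheap because both competing arms are good. In PF-MAB, breaking one client's tie requires samples from the other clients, for whom these arms may be poor. We ask what this costs on average over $\alpha$, and on average over populations. Our contributions are as follows.

- We prove an instance-dependent lower bound $\kappa\Psi(\mu)T^{1/3}$ on the $\alpha$-averaged regret. It needs no consistency assumption.
- We give an algorithm, PF-SEQ, that matches this bound, including the constant, with $1+o(1)$ communication rounds on average. It improves on PF-UCB by a polynomial factor.
- For random populations, we locate a phase transition at $M\asymp T^{1/3}$ and find the optimal leading constant above it in closed form.

## 2 Problem Formulation

### 2.1 PF-MAB

**Clients and models.** There are $M\ge2$ clients and $K\ge2$ arms. In each slot, every client pulls one arm. A pull of arm $k$ by client $m$ returns an independent $\mathcal N(\mu_{k,m},1)$ sample, where $\mu\in[0,1]^{K\times M}$. The global mean is $\mu_k=\frac1M\sum_m\mu_{k,m}$. With $\gamma=(1-\alpha)/M$ and $\beta=\alpha+\gamma$, the mixed means and gaps are
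$$\mu'_{k,m}=\alpha\mu_{k,m}+(1-\alpha)\mu_k=\beta\mu_{k,m}+\gamma\sum_{n\ne m}\mu_{k,n},\qquad \Delta'_{k,m}=\max_j\mu'_{j,m}-\mu'_{k,m}.$$
We call a pair $i=(k,m)$ an *entry*.

**Communication and regret.** A communication round consists of uploads to a server followed by a broadcast. It costs each client a constant $C\ge0$. If entry $i$ is pulled $N_i$ times and $T_c$ rounds are used, the regret and its average over $\alpha$ are
$$R(T;\alpha,\mu)=\sum_i\Delta'_i\,\mathbb EN_i+CM\,\mathbb ET_c,\qquad \bar R(T;\mu)=\int_0^1R(T;\alpha,\mu)\,d\alpha .$$
Algorithms may randomize and may depend measurably on $T,M,K,\alpha$. Until Section 6, $M$ and $K$ are fixed.

### 2.2 Comparisons and Switches

A *comparison* is a triple $e=(m,k,l)$ with $k<l$. Its margin is
$$\theta_e=\mu'_{k,m}-\mu'_{l,m}=\sum_iw_i\mu_i .$$
The weights are $w_{k,m}=\beta$, $w_{k,n}=\gamma$ for $n\neq m$, $w_{l,n}=-w_{k,n}$ for all $n$, and zero otherwise. Thus $\sum_i|w_i|=2$. The margin is affine in $\alpha$. Denote its slope by $s_e$ and its root by $\alpha_e$.

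An instance $\mu\in(0,1)^{K\times M}$ is *generic* if all slopes are nonzero and the roots are distinct and different from $0$ and $1$. Generic instances form an open set of full measure. A comparison is a *switch* if $\alpha_e\in(0,1)$ and both of its arms are optimal for its client at $\alpha_e$. Define
$$\rho_e=\sum_i|w_i|\sqrt{\Delta'_i}\;\Big|_{\alpha=\alpha_e},\qquad \Psi(\mu)=\sum_{\text{switches }e}\frac{\rho_e^{4/3}}{|s_e|}.$$

At a switch no other client is tied, so $\rho_e>0$. A client has no switch exactly when the same arm is best for her at $\alpha=0$ and $\alpha=1$. Hence $\Psi(\mu)>0$ exactly when some best local arm differs from the best global arm.

### 2.3 Testing a Sign

The constant $\kappa$ comes from the testing problem of Chernoff (1961). One observes $Y_t=xt+W_t$, where $W$ is a standard Brownian motion. A possibly randomized *test* stops at a stopping time $\tau$ and reports a sign for $x$. Put
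$$r(x)=\mathbb E_x\tau+|x|\,\mathbb P_x(\text{wrong sign}),\qquad \kappa=\inf_{\text{tests}}\int_{\mathbb R}r(x)\,dx .$$

Our algorithm uses a discrete version. Let $\xi=1/\log T$, $t_0=0$ and $t_j=T^{-1/3}(1+\xi)^{j-1}$ for $j\ge1$. Let $J=O(\log^2T)$ be the first index with $t_J\ge\log T$. With $Z$ standard normal, set $\ell_j(y)=\mathbb E(Z/\sqrt{t_j}-|y|)_+$, $H_J=\ell_J$, and
$$H_j(y)=\min\Big\{\ell_j(y),\ t_{j+1}-t_j+\mathbb EH_{j+1}\big(y+Z\sqrt{1/t_j-1/t_{j+1}}\big)\Big\}.$$
The *grid test* stops at the first $t_j$, $j\ge1$, with $H_j(Y_{t_j}/t_j)=\ell_j(Y_{t_j}/t_j)$, and reports the sign of $Y_{t_j}$. Write its risk as $t_1+r_T(x)$, where $r_T\ge0$.

**Lemma 1.**

(i) $0<\kappa<\infty$.

(ii) Let $E_n\subset\mathbb R$ be measurable, with $|[-L,L]\setminus E_n|\to0$ for every $L$. Any sequence of tests with risks $r^{(n)}$ satisfies $\liminf_n\int_{E_n}r^{(n)}\ge\kappa$.

(iii) $\int_{\mathbb R} r_T\le\kappa+o(1)$.

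## 3 Lower Bound Analysis

**Theorem 1.** For every algorithm, even with $C=0$, and every measurable $S\subset[0,1]^{K\times M}$,
$$\liminf_{T\to\infty}T^{-1/3}\int_S\bar R(T;\mu)\,d\mu\ \ge\ \kappa\int_S\Psi(\mu)\,d\mu .\tag{1}$$
Consequently, $\limsup_TT^{-1/3}\bar R(T;\mu)\ge\kappa\Psi(\mu)$ for almost every $\mu$.

All proofs are in the appendix. The exceptional null set is unavoidable, since an algorithm can hard-code the optimal arms of one instance.

The proof perturbs each relevant entry in proportion to $\sqrt{\Delta'_i}$. Along this direction, all informative pulls have the same ratio of regret to information. Adaptive allocation then gives no advantage, and the whole federation can be simulated by a single test.

For two arms, put $q_m=\mu_{1,m}-\mu_{2,m}$ and $\bar q=\frac1M\sum_mq_m$. Substituting into the definition gives a sum over the dissenting clients:
$$\Psi(\mu)=\sum_{m:\,q_m\bar q<0}\frac{|\bar q|^{2/3}|q_m|^{4/3}}{(|\bar q|+|q_m|)^3}\Big(\frac1M\sum_n\sqrt{|q_n-q_m|}\Big)^{4/3}.$$

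PF-UCB is far from the lower bound, because it keeps exploring until every tie is resolved.

**Proposition 1.** If $\mu$ is generic and $\Psi(\mu)>0$, then PF-UCB with its recommended schedule $f(p)=2^p\log T$ has $\bar R(T;\mu)=\Omega(\sqrt{T\log T})$.

## 4 PF-SEQ Algorithm

### 4.1 Challenges

An optimal algorithm must give up on a comparison once resolving it costs more than a mistake would. It must also divide the sampling according to gaps that it does not know. Finally, unequal workloads force clients to wait, and this waiting must not affect the leading constant.

### 4.2 Algorithm Design

Set $n_0=\lceil T^{1/4}\rceil$ and $\delta=8\sqrt{(\log T)/n_0}$. The following steps run until the horizon ends.

1. **Pilot.** Each client pulls each arm $n_0$ times and uploads her sample means. The server computes plug-in mixed gaps $\hat\Delta_i$. It sets $D_i=\hat\Delta_i+\delta$ and $A_m=\{k:\hat\Delta_{k,m}\le\delta/2\}$.

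2. **Tests.** The comparisons $e=(m,k,l)$ with $k,l\in A_m$ are treated one at a time. For each, the server draws $U$ uniformly from $[1,2]$ and sets
$$\hat\rho=\sum_i|w_i|\sqrt{D_i}+\xi U,\qquad \epsilon_e=(\hat\rho^2/T)^{1/3},\qquad \lambda_j=(t_j-t_{j-1})/\epsilon_e^2,\qquad Y_0=0.$$
Phases $j=1,2,\dots$ are then run until the grid test stops.
   - Each entry $i$ is pulled $n_i=\lceil\lambda_j\hat\rho|w_i|/\sqrt{D_i}\rceil$ times. A client who finishes early plays her estimated best mixed arm from the pilot.
   - The clients upload the means $\bar X_i$ of the prescribed pulls. The server adds independent centered Gaussian noise to $\sum_iw_i\bar X_i$ to obtain an estimate $\hat\theta_j$ with variance exactly $1/\lambda_j$.
   - The server passes $Y_{t_j}=Y_{t_{j-1}}+(t_j-t_{j-1})\hat\theta_j/\epsilon_e$ to the grid test.

3. **Commitment.** Client $m$ scans $A_m$ in order, each time keeping the winner of the test between her current arm and the next one. She plays the survivor thereafter.

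Adding the noise is possible because $\sum_{i:w_i\ne0}w_i^2/n_i\le\sum_i|w_i|\sqrt{D_i}/(\lambda_j\hat\rho)\le1/\lambda_j$. Given the pilot and $U$, the values $Y_{t_j}$ are distributed exactly as a Brownian motion with drift $\theta_e/\epsilon_e$ observed on the grid.

**Remarks.** Allocation in proportion to $1/\sqrt{\Delta'_i}$ was proposed by Shi et al. (2021, Section 6) without a regret analysis. Exploiting while waiting is also their idea. The variable $U$ lets us integrate over $\alpha$ without any regularity of $r_T$.

## 5 Regret Analysis

**Theorem 2.** For every generic $\mu$, PF-SEQ satisfies
$$\bar R(T;\mu)\le\big(\kappa\Psi(\mu)+o(1)\big)T^{1/3},\qquad \int_0^1\mathbb ET_c\,d\alpha\to1 .$$

The logarithmic guarantee at fixed $\alpha$ can be kept as well.

**Corollary 1.** Run PF-UCB, with $f(p)=2^p\log T$, for $\lceil T^{1/4}\rceil$ slots. Start PF-SEQ only if some client has not yet fixed her arm. For generic $\mu$, this algorithm obeys the regret bound of Theorem 2. At each fixed $\alpha$ with unique optimal arms, its regret exceeds that of PF-UCB by at most $O(1)$.

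We now list the components of the proof. Let $G$ be the event that every pilot sample mean is within $\delta/4$ of its expectation.

**Lemma 2.** $\mathbb P(G^c)\le2KM/T^2$. On $G$, each $A_m$ contains an optimal arm, all of its arms have gap at most $\delta$, and $\max\{\delta,\Delta'_i\}\le D_i\le\Delta'_i+2\delta$.

### 5.1 Exploration Loss

**Lemma 3.** For large $T$, on $G$, a test of $e$ that stops at $\tau$ incurs a loss of at most $T\epsilon_e\tau+4MJ$ from pulls, including those made while waiting.

### 5.2 Exploitation Loss

**Lemma 4.** On $G$, the loss after commitment is at most $T\sum_{e\text{ tested}}|\theta_e|\mathbf 1\{\text{the test of }e\text{ errs}\}$.

### 5.3 Communication Loss

There is one round after the pilot and there are at most $J$ rounds per test. Combining the three losses gives, uniformly in $\alpha$,
$$R(T;\alpha,\mu)\le O(T^{1/4})+\sum_e\mathbb E\Big[\mathbf 1\{G,\ e\text{ tested}\}\,T\epsilon_e\big(t_1+r_T(\theta_e/\epsilon_e)\big)\Big].\tag{2}$$
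Theorem 2 follows by integrating (2) across each switch.

## 6 Large Federations

Now fix $\alpha\in(0,1)$, $K$ and $C$, and let $M=M(T)$ grow. Draw the means $\mu_{k,m}$ independently and uniformly from $[0,1]$. The optimal Bayesian regret is
$$\mathrm{BR}(T,M)=\inf_{\text{algorithms}}\int R(T;\alpha,\mu)\,d\mu .$$
For the *local gaps* $d_{k,m}=\max_j\mu_{j,m}-\mu_{k,m}$, conditioning on the maximum gives
$$c_K:=\mathbb E\sqrt{d_{k,m}}=\frac{K-1}K\cdot\frac23\cdot\frac{2K}{2K+1}=\frac{4(K-1)}{3(2K+1)} .$$

**Theorem 3.** Let $T\to\infty$ and $M\to\infty$.

(a) If $M=O(T^{1/3})$, then $\mathrm{BR}(T,M)=\Theta(MT^{1/3})$.

(b) If $M/T^{1/3}\to\infty$ and $M\log^4T/T\to0$, then
$$\mathrm{BR}(T,M)=(1+o(1))\,\sqrt2\,Kc_K\,(1-\alpha)\sqrt{MT}.$$
This value is attained with one communication round. The lower bound holds even when communication is free.

Below the threshold, expensive ties are rare and can be handled one at a time. Above it, many clients are nearly tied at once, and one estimate of the global model serves them all.

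The linear dependence on $1-\alpha$ comes from a cancellation. The density of nearly tied clients is proportional to $1/\alpha$, while the cost of an exploratory pull is proportional to $\alpha$. Among fixed $\alpha\in(0,1)$, weak personalization is therefore the most expensive.

The algorithm for (b) uses $\lambda=\frac{1-\alpha}{\alpha}\sqrt{T/(2M)}$.

1. Each client $m$ pulls each arm $\lceil\sqrt\lambda\rceil$ times and clips her sample means to $[0,1]$. She computes plug-in local gaps $\hat d_{k,m}$ and sets $D_{k,m}=\hat d_{k,m}+\lambda^{-1/4}$.
2. She takes $n_{k,m}=\lceil\lambda/\sqrt{D_{k,m}}\rceil$ fresh samples of each arm $k$, with mean $\bar X_{k,m}$. She then plays an arm with $\hat d_{k,m}=0$ until this step has lasted $K\lceil\lambda^{9/8}\rceil$ slots.
3. In the only communication round, the server broadcasts $\sum_n\bar X_{k,n}$ for each $k$.
4. She computes $\hat h_k=\gamma\sum_{n\neq m}\bar X_{k,n}$ and runs a fresh copy of UCB, adding $\hat h_k/\beta$ to each reward from arm $k$.

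## 7 Discussions

The square-root allocation of Shi et al. attains the optimal leading constant in both Theorem 2 and Theorem 3(b). We do not analyze their particular enhanced version of PF-UCB.

Our results are asymptotic, and the error terms decay slowly. We make no claim about performance at practical horizons. The constants are specific to Gaussian rewards, and Theorem 3 is specific to the uniform prior. The leading constant in the critical window $M\asymp T^{1/3}$ remains open.

## 8 Related Works

**Differences to earlier PF-MAB analyses.** Shi et al. (2021), Réda et al. (2022) and Shidani and Vakili (2024) study the coefficient of $\log T$ for fixed means and weights. The lower bound in Corollary 1 of Shi et al. diverges like $(\alpha-\alpha_e)^{-2}$ on at least one side of every switch. These coefficients are therefore not integrable, and they do not determine the averaged regret. Costly information is also what causes $T^{2/3}$ worst-case regret in partial monitoring (Kirschner et al., 2020).

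**Differences to sequential analysis.** Lai (1987) showed that ordinary bandits with smooth priors have Bayesian regret of order $\log^2T$. Bickel and Yahav (1972) obtained the first-order Bayes risk of one-parameter sign tests from the Wiener problem of Chernoff (1961). The cube-root scaling of a single test belongs to that work. Liang et al. (2022) and Adusumilli (2022) showed that data-independent allocations can be optimal in Gaussian sequential sampling with prescribed costs. In PF-MAB, the costs are other clients' unknown gaps, and many decisions share the same samples. The almost-everywhere form of Theorem 1 follows Le Cam's (1953) treatment of superefficiency.

**Recent advances.** Jang et al. (2024) and Russo and Pacchiano (2026) show how prior mass near ties governs Bayesian best-arm identification. They study the sample complexity of one learner and do not address mixed rewards or a growing population.

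## 9 Conclusions

Near ties make the average regret of PF-MAB polynomial in the horizon. On a fixed instance, the cost averaged over $\alpha$ is an explicit sum over the points where a client changes her optimal arm. In a large random federation, the cost becomes that of estimating the global model once, and its leading term has a closed form.

## Appendix A Proof of Lemma 1

**An auxiliary test.** Fix $u_0>0$ and let $u_j=2^{-j}u_0$ for $j\ge0$. Let $\sigma$ be the smallest $u_j$ with $|Y_{u_j}|\ge j\sqrt{u_j}$. The index $j=0$ always qualifies, and by Borel–Cantelli only finitely many indices do. Report the sign of $Y_\sigma$, and let $p(x)$ be the error probability. Then
$$\int|x|p(x)\,dx\le\sum_{j\ge0}\int|x|\,\mathbb P(Z\ge j+|x|\sqrt{u_j})\,dx=\frac1{u_0}\sum_{j\ge0}2^j\,\mathbb E(Z-j)_+^2=O(1/u_0).$$
The event $\sigma>u_j$ implies $|Y_{u_j}|<j\sqrt{u_j}$. The probability of the latter has Gaussian tails in $x$ and integrates to $2j/\sqrt{u_j}$. Hence
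$$\int\mathbb E_x\sigma\,dx\le\sum_{j\ge1}2j\sqrt{u_j}<\infty,\qquad\int|x|\,\mathbb P_x(\sigma>t)\,dx<\infty\quad\text{for all }t>0 .$$

**(i)** The auxiliary test shows that $\kappa<\infty$. For $x>0$, the laws of a test's observations under $x$ and $-x$ have KL divergence $2x^2\mathbb E_x\tau$. Pinsker's inequality gives
$$r(x)+r(-x)\ge\mathbb E_x\tau+x\big(1-x\sqrt{\mathbb E_x\tau}\big)\ge x-x^4/4 .$$
Integrating over $[0,1]$ shows that $\kappa>0$.

**(ii)** Let the $n$th test stop at $\tau_n$, and fix $t>0$. Build a new test that stops at $(\tau_n\vee t)\wedge\sigma$. It uses the $n$th test's answer if $\tau_n\vee t<\sigma$, and the auxiliary answer otherwise. Bounding its risk separately on and off $E_n$ gives
$$\kappa\le\int_{E_n}r^{(n)}+\int\mathbb E_x(\sigma\wedge t)\,dx+\int|x|p(x)\,dx+\int_{E_n^c}\big[\mathbb E_x\sigma+|x|\mathbb P_x(\sigma>t)\big]dx .$$
The last integrand is integrable, so the last term vanishes as $n\to\infty$. Then let $t\to0$, using dominated convergence, and finally let $u_0\to\infty$.

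**(iii)** Give $x$ the Lebesgue prior. Given the path up to $t_j$ and any independent randomization, $x$ has law $\mathcal N(Y_{t_j}/t_j,1/t_j)$. The next value $Y_{t_{j+1}}/t_{j+1}$ has law $\mathcal N(Y_{t_j}/t_j,\,1/t_j-1/t_{j+1})$. After conditioning on the path up to $t_1$, we thus have a proper finite-horizon Bayes problem, and $H_j$ is its Bellman recursion. Hence the grid test minimizes $\int(r-t_1)$ among tests that stop on $\{t_1,\dots,t_J\}$.

Given any test, round its stopping time $\tau$ up to this grid. If $\tau>t_J$, stop at $t_J$ and report the sign of $Y_{t_J}$. The new stopping time is at most $t_1+(1+\xi)\tau$. The additional integrated error loss is at most $\int|x|\mathbb P(Z>|x|\sqrt{t_J})\,dx=1/(2t_J)$. Therefore $\int r_T\le(1+\xi)\kappa+1/(2t_J)$. ∎

## Appendix B Proofs for the Lower Bound Analysis

### B.1 Reduction to a Test

**Lemma 5.** Fix $\alpha$ and an interior instance $\mu^0$ at which the optimal arms of client $m$ are exactly $k<l$. Let $w$ be the weights of $e=(m,k,l)$. Suppose $v$ vanishes on client $m$'s entries, $a=\sum_iw_iv_i>0$, and for some $b>0$ all gaps at $\mu^0$ satisfy $\Delta'_i\ge bv_i^2$. Let $E$ be a measurable set of values $z$ with $\mu^0+zv$ in the cube, having Lebesgue density one at $0$. Then every algorithm satisfies
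$$\liminf_TT^{-1/3}\int_ER(T;\alpha,\mu^0+zv)\,dz\ge\kappa\,a^{1/3}b^{2/3}.$$

*Proof.* Let $\epsilon=(b/(aT))^{1/3}$. We simulate the algorithm from $Y$, processing its $MT$ pulls in order and keeping a clock $t$ that starts at $0$.

- If entry $i$ is pulled and $v_i=0$, return an independent $\mathcal N(\mu^0_i,1)$ sample.
- Otherwise, put $h=\epsilon^2v_i^2$, return $\mu_i^0+(Y_{t+h}-Y_t)/(\epsilon v_i)$, and advance the clock by $h$.

Each clock value is a stopping time with finitely many possible values. Under drift $x$, the simulated rewards therefore have exactly the law of the instance $\mu^0+\epsilon xv$. The final clock is $\tau=\epsilon^2\sum_iN_iv_i^2$. Report a positive sign with probability $N_{k,m}/T$. This defines a test, with risk $r^{(T)}$.

The following estimates hold uniformly over $|x|\le\log T$ for large $T$. Each entry with $v_i\neq0$ has gap at least $(1-o(1))bv_i^2$. So the clients other than $m$ lose at least $(1-o(1))b\epsilon^{-2}\mathbb E_x\tau$.

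For client $m$, the margin is $\theta_e=a\epsilon x$, and all arms other than $k,l$ have gap greater than $|\theta_e|$. She loses at least $|\theta_e|(T-\mathbb EN_{k,m})$ if $x>0$, and at least $|\theta_e|\mathbb EN_{k,m}$ if $x<0$. In both cases this equals $Ta\epsilon|x|\mathbb P_x(\text{wrong sign})$.

Since $b\epsilon^{-2}=Ta\epsilon$, the integral in the lemma is at least
$$(1-o(1))\,Ta\epsilon^2\int_{E_T}r^{(T)},\qquad E_T=\{x:|x|\le\log T,\ \epsilon x\in E\}.$$
By the density assumption, Lemma 1(ii) applies to $E_T$. Finally, $Ta\epsilon^2=a^{1/3}b^{2/3}T^{1/3}$. ∎

### B.2 Proof of Theorem 1

Fix $\eta>0$. We show that every generic $\mu^*$ lies in an open ball $B$ such that (1) holds, with a factor $1-\eta$ on the right, for all measurable $S\subset B$. Countably many such balls cover the generic set. Splitting an arbitrary $S$ into disjoint pieces, applying Fatou's lemma and letting $\eta\to0$ then proves (1).

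Take $B$ inside the generic set, and so small that the switches are the same throughout $B$ and their roots lie in disjoint intervals $I_e\subset(0,1)$. For a switch $e$, fix
$$v_i=\operatorname{sign}(w_i)\sqrt{\Delta'_i}\quad\text{evaluated at }(\alpha_e(\mu^*),\mu^*),$$
with $\operatorname{sign}(0)=0$. This vector vanishes on the entries of the tied client. For $\mu\in B$, evaluate
$$a=\sum_iw_iv_i,\qquad b=\min_{i:v_i\ne0}\Delta'_i/v_i^2$$
at $(\alpha_e(\mu),\mu)$. These are continuous in $\mu$, and at $\mu^*$ they equal $\rho_e$ and $1$. Shrink $B$ so that $a,b>0$ and $a^{4/3}b^{2/3}\ge(1-\eta)\rho_e^{4/3}$ on $B$, for every switch.

Consider a line $\mu(z)=y+zv$, and let $E=\{z:\mu(z)\in S\}$. On the segment inside $B$, put $\alpha(z)=\alpha_e(\mu(z))$. Differentiating $\theta_e=0$ gives $\alpha'(z)=-a/s_e\neq0$. A change of variables yields
$$\int_{I_e}\int_ER(T;\alpha,\mu(z'))\,dz'\,d\alpha\ \ge\ \int_E\frac{a}{|s_e|}\Big[\int_ER(T;\alpha(z),\mu(z'))\,dz'\Big]dz .$$
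Almost every $z\in E$ is a density point of $E$, and Lemma 5 applies there with $\mu^0=\mu(z)$. By Fatou's lemma, the right side divided by $T^{1/3}$ has lower limit at least $\kappa\int_Ea^{4/3}b^{2/3}|s_e|^{-1}dz$.

Integrate over the lines parallel to $v$, using Fubini's theorem and Fatou's lemma again. Summing over the disjoint intervals $I_e$ proves the claim for $B$.

If the almost-everywhere statement failed, there would be $\eta>0$, $T_0$, and a set $S$ of positive measure on which $\Psi$ is bounded and $\bar R\le(\kappa\Psi-\eta)T^{1/3}$ for all $T\ge T_0$. This contradicts (1). ∎

### B.3 Proof of Proposition 1

We recall the rules of PF-UCB. In phase $p$, every client takes $\lceil(1-\alpha)f(p)\rceil$ samples of each arm that is active for some client. She takes $\lceil M\alpha f(p)\rceil$ more samples of each arm that is active for herself. Only these samples enter the estimates. She drops an arm when its estimated mixed mean trails her leader by $2B_p$, where $B_p^2=4\log T/(MF(p))$ and $F(p)=\sum_{q\le p}f(q)$.

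Every completed phase has $F(p)\le T$. So there are $O(\log T)$ phases, and $B_p\ge B_*:=2\sqrt{\log T/(MT)}$.

For an arm active at a given client in phase $p$, the vector of sample counts has at most $p^M$ possible values. For each fixed value, the mixed estimate is unbiased and Gaussian with variance at most $1/(MF(p))$. It errs by more than $B_p/2$ with probability at most $2T^{-1/2}$. By a union bound, all these errors are at most $B_p/2$ with probability $1-o(1)$, uniformly in $\alpha$.

Let $e=(m,k,l)$ be a switch, and suppose $|\alpha-\alpha_e|<B_*/|s_e|$. For large $T$, both arms have gap below $B_*$ for client $m$. On the event above she never drops either of them.

Another client has a gap bounded away from zero on one of these arms. Phase $p$ lasts at most $K(M+2)f(p)$ slots, so the last completed phase has $f(p)=\Omega(T)$. That client loses $\Omega(T)$ in this phase. Integrating over the interval of length $2B_*/|s_e|$ proves the claim. ∎

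## Appendix C Proofs for Regret Analysis

We let all tests finish and charge a further $T$ slots for commitment. This can only overstate the regret.

**Proof of Lemma 2.** Each sample mean errs by more than $\delta/4$ with probability at most $2e^{-n_0\delta^2/32}=2/T^2$. On $G$, mixed means are estimated within $\delta/4$ and gaps within $\delta/2$. The claims follow. ∎

**Proof of Lemma 3.** At most $2M$ entries have $w_i\ne0$, and $\Delta'_i\le\min\{1,D_i\}$. The prescribed pulls of phase $j$ therefore cost at most
$$\lambda_j\hat\rho\sum_i|w_i|\sqrt{D_i}+2M\le\lambda_j\hat\rho(\hat\rho-\xi)+2M .$$
The phase lasts at most $2\lambda_j\hat\rho/\sqrt\delta+2$ slots, and each waiting pull costs at most $\delta$. For large $T$ we have $2M\sqrt\delta\le\xi$ and $\delta\le1$, so waiting costs at most $\lambda_j\hat\rho\xi+2M$. The total for the phase is at most $\lambda_j\hat\rho^2+4M=T\epsilon_e(t_j-t_{j-1})+4M$. Summing over phases proves the lemma. ∎

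**Proof of Lemma 4.** Just after an optimal arm has been scanned, the current arm is optimal unless that test erred, in which case its gap is the corresponding $|\theta_e|$. Afterwards, the gap increases only through an erroneous test, and then by that test's $|\theta_e|$. No comparison is used twice. ∎

**Proof of Theorem 2.** The pilot costs at most $KMn_0$. Since $T_c\le T$, the event $G^c$ contributes at most $(1+C)MT\,\mathbb P(G^c)=o(1)$. Conditioning on the pilot and the variables $U$, Lemmas 3 and 4 give (2).

If $e=(m,k,l)$ is not a switch, then $\max\{\Delta'_{k,m},\Delta'_{l,m}\}$ is continuous and positive on $\alpha\in[0,1]$. For large $T$, this comparison is not tested on $G$.

A switch $e$ is tested on $G$ only if $|\alpha-\alpha_e|\le\delta/|s_e|$. Since $T\epsilon_et_1=O(T^{1/3})$, the $t_1$ term in (2) integrates to $O(\delta T^{1/3})=o(T^{1/3})$.

Weights and gaps are Lipschitz in $\alpha$. In the same range of $\alpha$, on $G$, the sum $\sum_i|w_i|\sqrt{D_i}$ is therefore within $c\sqrt\delta$ of $\rho_e$, where $c$ depends only on $\mu$. Given the pilot, $\hat\rho$ has density at most $1/\xi$ and lies in
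$$P=[\rho_e+\xi-c\sqrt\delta,\ \rho_e+2\xi+c\sqrt\delta].$$
This interval depends on neither $\alpha$ nor the pilot. Put $\epsilon(p)=(p^2/T)^{1/3}$. The remaining term for $e$ in (2) integrates to at most
$$\frac1\xi\int_P\int_{\mathbb R}T\epsilon(p)\,r_T\Big(\frac{s_e(\alpha-\alpha_e)}{\epsilon(p)}\Big)d\alpha\,dp=\frac{T^{1/3}}{|s_e|}\Big(\int r_T\Big)\frac1\xi\int_Pp^{4/3}dp .$$
Because $\sqrt\delta=o(\xi)$, the last factor tends to $\rho_e^{4/3}$. Lemma 1(iii) now gives the regret bound. The average number of rounds is at most $1+O(\delta J)+T\,\mathbb P(G^c)=1+o(1)$. ∎

**Proof of Corollary 1.** We use Lemmas 1 and 2 of Shi et al. (2021). When optimal arms are unique, with probability at least $1-2MK/T$ all active estimates of PF-UCB are within $B_p$ of their means. On this event the optimal arms almost surely survive, and each suboptimal arm is dropped once $MF(p)\ge64\log T/(\Delta'_{k,m})^2$.

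Wrong commitments thus cost $O(1)$, and the initial slots cost $O(T^{1/4})$, uniformly over all but finitely many $\alpha$. This proves the first claim. At fixed $\alpha$, PF-UCB finishes within $O(\log T)$ slots on the same event. Hence PF-SEQ is started with probability $O(1/T)$, which proves the second claim. ∎

## Appendix D Proof of Theorem 3

Expectations now include the prior. Implied constants may depend on $\alpha,K,C$ and, in part (a), on the bound for $M/T^{1/3}$.

### D.1 Part (a)

Each $\theta_e$ has density at most $1/\alpha$. For $e\ne e'$, the pair $(\theta_e,\theta_{e'})$ has density at most $1/\alpha^2$. To see this, condition on all means but two. If the comparisons involve the same arms, leave free one arm's means at the two clients; the Jacobian is $\beta^2-\gamma^2\ge\alpha^2$. Otherwise, for each comparison leave free its client's mean on an arm absent from the other comparison; the Jacobian has absolute value $\beta^2$.

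**Upper bound.** Run PF-SEQ with $n_0=\lceil T^{1/3}\rceil$, the corresponding $\delta$, $D_i=1$ and $\hat\rho=2$. Every test then has scale $\epsilon=(4/T)^{1/3}$. Let $\nu\le M$ be the sum over clients of the gap of the arm played while waiting.

Phase $j$ has at most $4\lambda_j+2M$ prescribed pulls and lasts at most $4\lambda_j+2$ slots. Including communication, it costs at most $4\lambda_j(1+\nu)+(4+C)M$. As in (2), the Bayesian regret is at most
$$O(MT^{1/3})+\sum_e\Big(\mathbb E[(1+\nu)\phi(\theta_e)]+(4+C)MJ\,\mathbb P(|\theta_e|\le\delta)\Big),$$
where $\phi(\theta)=\mathbf 1\{|\theta|\le\delta\}\,T\epsilon\,(t_1+r_T(\theta/\epsilon))$ has integral $O(T^{1/3})$.

Each pilot margin has variance at most $2/n_0$, so
$$\mathbb E[\nu\mid\mu]\le\sum_{e'}|\theta_{e'}|\exp(-n_0\theta_{e'}^2/4).$$
The term $e'=e$ is at most $1$, and $\int|\theta|e^{-n_0\theta^2/4}d\theta=4/n_0$. By the density bounds, each of the $O(M)$ comparisons contributes $O(T^{1/3}(1+M/n_0)+MJ\delta)=O(T^{1/3})$.

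**Lower bound.** Let $\epsilon=c_1T^{-1/3}$, with $c_1>0$ chosen so that $M\epsilon$ stays below a sufficiently small constant. Define
$$H=\{n>M/2:\mu_{1,n}<1/4,\ \mu_{2,n}>3/4\},\qquad \zeta=\gamma|H|\epsilon .$$
Obtain $\mu^+$ by adding $\epsilon$, modulo $1/4$, to $\mu_{1,n}$ for each $n\in H$. This map preserves the prior. For $m\le M/2$, let $E_m$ be the event that both of the following hold.

- No addition wraps around, $|H|\ge M/64$, and $|\frac1M\sum_{n\ne m}\mu_{k,n}-\frac12|\le\alpha/100$ for all $k$.
- Client $m$ ranks arm 2 first and arm 1 second, with a gap in $[\zeta/3,2\zeta/3]$.

The first condition does not involve client $m$ and has probability at least $1/2$ for large $M$. Given other clients' means that satisfy it, $\mu'_{\cdot,m}$ has density at least $1$ on a cube $[c,c+\alpha/2]^K$. Hence $\mathbb P(E_m)\ge c_2\epsilon$, with $c_2>0$ depending only on $\alpha,K$. Also $\mathbb P(E_m\cap E_{m'})\le\epsilon^2/\alpha^2$. Bonferroni's inequality gives $\mathbb P(\bigcup_mE_m)=\Omega(M\epsilon)$.

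Fix $\mu\in E_m$, and abbreviate $R(T;\alpha,\mu)$ to $R(\mu)$. Each client in $H$ has gap at least $\alpha/4$ on arm 1. The KL divergence between the histories under $\mu$ and $\mu^+$ is therefore at most $2\epsilon^2R(\mu)/\alpha$. Under $\mu^+$, arm 1 is best for client $m$ by at least $\zeta/3$.

Apply the Bretagnolle–Huber inequality, $P(A)+Q(A^c)\ge\frac12e^{-\mathrm{KL}(P,Q)}$, to $A=\{N_{1,m}\ge T/2\}$. It gives
$$R(\mu)+R(\mu^+)\ge\frac{T\zeta}{12}\exp\big(-2\epsilon^2R(\mu)/\alpha\big).$$
Whether or not $R(\mu)\ge T^{2/3}$, the left side is $\Omega(T^{2/3})$. Averaging over the prior gives $\Omega(MT^{1/3})$. ∎

### D.2 Part (b): Upper Bound

The assumptions give $\log^2T=o(\lambda)$ and $\lambda=o(M)$. Fix a client $m$. Steps 1 and 3 cost her $o(\lambda)$.

**Exploration.** Let $\hat\mu_{k,m}$ be her clipped pilot means, and put
$$\omega=2\max_k|\hat\mu_{k,m}-\mu_{k,m}|+2\max_k|\mu_k-\tfrac12| .$$
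Then $\Delta'_{k,m}\le\alpha\hat d_{k,m}+\omega$ and $\mathbb E\omega=O(\lambda^{-1/4})$. Step 2 costs at most $\alpha\sum_k(\lambda\sqrt{D_{k,m}}+1)+K\lceil\lambda^{9/8}\rceil\omega$. Since $\mathbb E\sqrt{D_{k,m}}\to c_K$, its expected cost is at most $(\alpha Kc_K+o(1))\lambda$.

**Estimation error.** Let $h_k=\gamma\sum_{n\ne m}\mu_{k,n}$ and $z=\hat h-h$. Steps 1 and 2 are local, so $(h,z)$ is independent of $\mu_{\cdot,m}$. Given the means and the pilots, the $z_k$ are independent centered Gaussians with variances $\gamma^2\sum_{n\ne m}1/n_{k,n}$. Consequently, they are uncorrelated and
$$\mathbb Ez_k^2\le\frac{(1-\alpha)^2(c_K+o(1))}{M\lambda},\qquad\mathbb E\|z\|^4=O\big((M\lambda)^{-2}\big).\tag{3}$$

**Local learning.** Let $\tilde k$ maximize the surrogate means $\beta\mu_{k,m}+\hat h_k$, and let $\tilde\Delta_k$ be their gaps. For unit-variance Gaussian rewards, UCB pulls an arm with gap $\Delta$ at most $3+16\log T/\Delta^2$ times in expectation (Lattimore and Szepesvári, 2020, proof of Theorem 7.1). Here its gaps are $\tilde\Delta_k/\beta\ge\tilde\Delta_k$, and $\Delta'_{k,m}\le\min\{1,\tilde\Delta_k+2\|z\|\}$. Each arm $k\ne\tilde k$ therefore costs at most
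$$3+\min\{T,16\log T/\tilde\Delta_k^2\}\,(\tilde\Delta_k+2\|z\|).$$
Given $(h,z)$, every difference of two surrogate means has density at most $1/\alpha$. The expectation of this bound is thus $O(\log^2T+\mathbb E\|z\|\sqrt{T\log T})=O(\log^2T+\sqrt{\lambda\log T})=o(\lambda)$.

**Exploitation.** It remains to bound $T\,\mathbb E\Delta'_{\tilde k,m}$. Let $\Phi(y)=\mathbb E\max_k(\beta\mu_{k,m}+y_k)$ for deterministic $y$. Its $k$th partial derivative is the probability that $k$ attains the maximum. Hence
$$\mathbb E[\Delta'_{\tilde k,m}\mid h,z]=\Phi(h)-\Phi(h+z)+\langle\nabla\Phi(h+z),z\rangle=\int_0^1t\,z^\top\nabla^2\Phi(h+tz)\,z\,dt .$$
Let $p$ and $P$ be the density and distribution function of the uniform law on $[0,\beta]$. For $k\neq l$,
$$\partial_k\partial_l\Phi(y)=-\int p(u-y_k)p(u-y_l)\prod_{j\ne k,l}P(u-y_j)\,du,$$
and each row of the Hessian sums to zero. The Hessian is bounded and jointly continuous in $(\beta,y)$ for $\beta\in[\alpha,1]$. When $\beta=\alpha$ and all $y_k$ are equal, its off-diagonal entries are $-1/(\alpha(K-1))$ and its diagonal entries are $1/\alpha$.

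Now $\beta\to\alpha$, while $h_k\to(1-\alpha)/2$ and $z\to0$ in probability. By (3) and the Cauchy–Schwarz inequality,
$$T\,\mathbb E\Delta'_{\tilde k,m}\le\frac{TK(1-\alpha)^2(c_K+o(1))}{2\alpha M\lambda}=(\alpha Kc_K+o(1))\lambda .$$
Summing over clients gives $(2\alpha Kc_K+o(1))M\lambda$, which is the claimed value. ∎

### D.3 Part (b): Lower Bound

Put $\epsilon=(MT)^{-1/4}$, so that $M\epsilon\to\infty$ and $MT\epsilon^2=\sqrt{MT}$. For distinct arms $k,l$ and $a\ge0$, let
$$\Gamma_{kl}(a)=\frac1{M\epsilon^2}\sum_m\Delta'_{l,m}\mathbf 1\{\text{client }m\text{ ranks }k\text{ first and }l\text{ second},\ \Delta'_{l,m}<a\epsilon\},$$
where ranks refer to mixed means.

**Lemma 6.** For each fixed $L$, $\ \sup_{0\le a\le L}\big|\Gamma_{kl}(a)-\frac{a^2}{2\alpha(K-1)}\big|\to0$ in probability.

*Proof.* Fix $a>0$ and write the $m$th summand as $f_m=f(\mu'_{\cdot,m})$. The integral of $f$ over a cube $[c,c+b]^K$ with $b\ge a\epsilon$ is
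$$\int_0^{a\epsilon}\theta\,\frac{(b-\theta)^{K-1}}{K-1}\,d\theta .$$
Given the other clients, $\mu'_{\cdot,m}$ is uniform on $h+[0,\beta]^K$, with $h$ as in D.2. By Hoeffding's inequality, all $h_j$ are within $M^{-1/3}$ of $(1-\alpha)/2$, except with probability $O(e^{-M^{1/3}})=o(\epsilon^4)$. The box then lies between two cubes of the above form with $b\to\alpha$. Thus $\mathbb Ef_m\sim a^2\epsilon^2/(2\alpha(K-1))$.

Given all clients except $m$ and $n$, the pair $(\mu'_{\cdot,m},\mu'_{\cdot,n})$ has constant density $(\beta^2-\gamma^2)^{-K}\le\alpha^{-2K}$ on its support. Outside a similar exceptional event, this support lies in a product of two such cubes. Hence $\mathbb Ef_mf_n\le(1+o(1))(\mathbb Ef_m)^2$.

Since $\mathbb Ef_m^2\le a\epsilon\,\mathbb Ef_m$, we get $\operatorname{Var}\Gamma_{kl}(a)\le o(1)+O(1/(M\epsilon))\to0$. Monotonicity in $a$ makes the convergence uniform on $[0,L]$. ∎

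Fix an algorithm and $\eta\in(0,1/4)$. Generate the rewards of each entry in advance as an i.i.d. sequence. Choose an integer $n_*=n_*(\eta)$ so large that both of the following hold.

- With probability at least $1-\eta$, the running averages of i.i.d. standard normals stay in $[-\eta/2,\eta/2]$ from index $n_*$ onwards.
- A standard normal conditioned on any interval containing $[-\eta\sqrt{n_*}/2,\eta\sqrt{n_*}/2]$ has variance at least $1-\eta$.

**Step 1: revealing the cheap entries.** Call entry $i$ *high* if $d_i<\eta$, and *low* otherwise. Let $\mathcal F$ be generated by the set of high entries, their means, the algorithm's randomness, its full history, and $n_*$ further samples of every entry.

Given the high entries and their means, the low means are independent, with $\mu_{k,m}$ uniform on $[0,\max_j\mu_{j,m}-\eta]$. The likelihood of an adaptive history factorizes over entries. So the low means remain independent given $\mathcal F$. Each has law $\mathcal N(\bar X_i,1/(N_i+n_*))$ conditioned on its interval, where $\bar X_i$ is the average of its $N_i+n_*$ samples. Define
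$$y_k=(1-\alpha)\mu_k,\quad z_k=\mathbb E[y_k\mid\mathcal F]-y_k,\quad V_k=\operatorname{Var}(y_k\mid\mathcal F),\quad S_k=\sum_{n:(k,n)\text{ low}}(N_{k,n}+n_*)\,d_{k,n}.$$

**Step 2: splitting the regret.** Let $\mathcal E=\{\max_k|\mu_k-\frac12|\le\alpha\eta^2/2\}$. Hoeffding's inequality and $M\ge T^{1/3}$ give $MT\,\mathbb P(\mathcal E^c)\to0$. On $\mathcal E$, the mixed mean of a low entry $(k,m)$ is at least $(1-\eta)\alpha d_{k,m}$ below that of client $m$'s best local arm.

For accounting purposes, replace each low pull by a pull of the client's best local arm, and charge the difference separately. All resulting pulls are high and $\mathcal F$-measurable. Among high arms, the posterior expected mixed mean is $\mu'_{k,m}+z_k$. Let $k_m$ be a high arm that maximizes it. Then
$$\mathbb ER\ \ge\ (1-\eta)\alpha\sum_k\mathbb ES_k+T\sum_m\mathbb E\Delta'_{k_m,m}-n_*KM-o(1).\tag{4}$$

**Step 3: posterior variance causes mistakes.** Fix a constant $L$. For large $T$, on $\mathcal E$, every arm with mixed gap below $L\epsilon$ is high. Suppose client $m$ ranks $k$ first and $l$ second, with gap below $\min\{z_l-z_k,L\epsilon\}$. Then $k_m\neq k$, so $\Delta'_{k_m,m}\ge\Delta'_{l,m}$. On $\mathcal E$ this gives
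$$\sum_m\Delta'_{k_m,m}\ge M\epsilon^2\sum_{k\ne l}\Gamma_{kl}\big(\min\{(z_l-z_k)_+/\epsilon,\,L\}\big).$$
Lemma 6 is uniform in its argument, so it applies however $z$ depends on the instance. Its limit is bounded on $[0,L]$, so we may take expectations:
$$T\sum_m\mathbb E\Delta'_{k_m,m}\ge\frac{MT}{2\alpha(K-1)}\sum_{k<l}\mathbb E\min\{(z_k-z_l)^2,L^2\epsilon^2\}-o(\sqrt{MT}).\tag{5}$$

Given $\mathcal F$, the variable $z_k-z_l$ is centered, has variance $q=V_k+V_l$, and is log-concave as a linear combination of independent truncated Gaussians. The fourth moment of a centered log-concave variable is at most a universal constant $c_0$ times its squared variance (Lovász and Vempala, 2007, Section 5).

Let $q'=\min\{q,L\epsilon^2\}$. For $q>0$, apply $\min\{u,s\}\ge u-u^2/s$ with $u=(z_k-z_l)^2q'/q$ and $s=L^2\epsilon^2$. This gives
$$\mathbb E\big[\min\{(z_k-z_l)^2,L^2\epsilon^2\}\mid\mathcal F\big]\ge(1-c_0/L)\,q',$$
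which is also true when $q=0$. Take $L\ge\max\{c_0/\eta,4K^2\}$. Since $\sum_{k<l}(V_k+V_l)=(K-1)\sum_kV_k$ and $M=o(\sqrt{MT})$, (4) and (5) yield
$$\mathbb ER\ge(1-\eta)\,\mathbb E\min\Big\{\sum_k\Big(\alpha S_k+\frac{MT}{2\alpha}V_k\Big),\ 2K\sqrt{MT}\Big\}-o(\sqrt{MT}).\tag{6}$$

**Step 4: small posterior variance requires exploration.** Call entry $i$ *regular* if $\mu_i\ge\eta$, $d_i\ge2\eta$, and its running sample means stay within $\eta/2$ of $\mu_i$ from index $n_*$ onwards. Regularity does not depend on the algorithm, and the clients are i.i.d. By the law of large numbers,
$$\frac1M\sum_{n:(k,n)\text{ regular}}\sqrt{d_{k,n}}\ \to\ c(\eta)\quad\text{in probability},$$
where $0<c(\eta)\le1$ and $c(\eta)\to c_K$ as $\eta\to0$.

For a regular entry, $\bar X_i$ lies inside its interval, at distance at least $\eta/2$ from both ends. Its posterior variance is therefore at least $(1-\eta)/(N_i+n_*)$. By conditional independence and the Cauchy–Schwarz inequality,
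$$V_kS_k\ge(1-\eta)\Big(\gamma\sum_{n:(k,n)\text{ regular}}\sqrt{d_{k,n}}\Big)^2 .$$
With probability tending to one, this exceeds $(1-2\eta)(1-\alpha)^2c(\eta)^2$ for all $k$. Since $\alpha S_k+\frac{MT}{2\alpha}V_k\ge\sqrt{2MT\,V_kS_k}$, inequality (6) gives
$$\mathbb ER\ge(1-\eta)\sqrt{1-2\eta}\;\sqrt2\,K\,c(\eta)(1-\alpha)\sqrt{MT}-o(\sqrt{MT}).$$
All error terms are uniform over algorithms. Letting $T\to\infty$ and then $\eta\to0$ completes the proof. ∎
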